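# On the Convergence of Source Weights in Evolving Truth Discovery: A Proof from One Identity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li et al. (KDD 2015) proposed an incremental estimator of source reliability. Their main theorem states that it converges to the minimizer of the expected loss, with Gaussian fluctuations on the scale $1/\sqrt T$. Their proof combines an asymptotic normality theorem for posteriors with a limit theorem for empirical minimizers. We show that neither is needed: by the classical centering identity for ratios, the estimation error is exactly a diagonal matrix times a sum of loss gradients. The joint limit and its covariance then follow in a few lines. As in the original analysis, the losses are independent and identically distributed over time. Beyond this, we assume only that the minimizer and the covariance in the statement are well defined. The sources may depend on one another, and their errors need not be Gaussian.

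**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; H.2.8 [Database Management]: Data mining

## 1. INTRODUCTION

When several sources report different values for one quantity, it is natural to favor those that have been accurate so far. Truth discovery does this by giving each source a weight. On a data stream the weights are revised after every batch of reports, so one wants to know where they settle and how quickly.

Li et al. [7] answer both questions for their incremental estimator $\hat{\mathcal W}_T$. Their Theorem 4.2 states that, when the losses at all timestamps are copies of one loss $l$, the vector $\sqrt T(\hat{\mathcal W}_T-\mathcal W^*)$ has a normal limit with an explicit covariance. Here $\mathcal W^*$ minimizes $E[l]$.

The published argument is indirect. It first checks five conditions of a posterior normality theorem of Chen [2]. It then moves from the posterior mode to the posterior mean, and from there to the empirical minimizer. Finally it cites a limit theorem for that minimizer. The shortest earlier argument we know for an estimator of this kind is due to Bai, Lam and Sclaroff [1]. It uses the delta method, and treats one coordinate with one observation per timestamp.

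We obtain the full joint statement without posterior asymptotics and without a Taylor approximation. The tool is the standard way of centering a ratio estimator [3, 4]. For this loss, the centered numerator is a multiple of the gradient, and the remaining factor converges to the inverse Hessian.

Our contributions are:

- We prove the theorem of [7], for i.i.d. losses with a well-defined minimizer and covariance, from one algebraic identity. The only results cited are the law of large numbers, the classical central limit theorem and Slutsky's lemma.
- Under the same assumptions, the proof gives almost sure convergence and allows the numbers of claims to be random.

Section 2 records the two observations behind the proof, and Section 3 fixes the setting. Section 4 contains the whole proof. Section 5 gives examples, Section 6 compares with earlier work, and Section 7 concludes.

## 2. OBSERVATIONS

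For one source, the accumulated loss in [7] has the form $f(w)=bw-a\log w$. Here $a$ counts claims and $b$ accumulates squared errors, each with an offset from the prior.

**The Estimate Is Already the Minimizer.** The estimated weight is $a/b$, which minimizes $f$ once $a,b>0$. So when the prior is included in the loss, the passage from posterior mode to posterior mean to empirical minimizer ends where it began. It can be removed, together with the posterior normality lemma that supports it.

**The Error Is a Multiple of the Gradient.** Since $f'(w)=b-a/w$, the error $a/b-w$ equals $-(w/b)f'(w)$. General limit theorems for minimizers have to establish such a relation approximately and control a remainder. Here there is no remainder, so those theorems can be removed too.

## 3. METHODOLOGY

### 3.1 Problem Formulation

**Input.** There are $S$ sources and fixed parameters $\theta,\alpha,\beta>0$. At timestamp $t\ge1$, source $s$ makes $c_t^s$ claims, with errors $e^s_{o,t}$. Put

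$$q_t^s=\theta\sum_{o=1}^{c_t^s}(e^s_{o,t})^2 .$$

The loss at time $t$, Eq. (2) of [7], is

$$l_t(\mathcal W)=\sum_{s=1}^S\bigl(q_t^s w_s-c_t^s\log w_s\bigr),\qquad \mathcal W=(w_1,\dots,w_S)\in(0,\infty)^S. \tag{1}$$

We treat the prior as timestamp $0$: set $c_0^s=2\alpha-2$ and $q_0^s=2\beta$, and define $l_0$ by Eq. (1).

**Output.** The estimator $\hat{\mathcal W}_T$, Eq. (8) of [7], has coordinates

$$\hat w_{s,T}=\frac{a_T^s}{b_T^s},\qquad a_T^s=\sum_{t=0}^Tc_t^s,\qquad b_T^s=\sum_{t=0}^Tq_t^s>0. \tag{2}$$

**Task Definition.** We seek the limit law of $\hat{\mathcal W}_T$ under the following assumptions.

- **A1.** The losses $l_1,l_2,\dots$ are independent copies of a random loss $l$. That is, the vectors $(c_t^s,q_t^s)_{s\le S}$, $t\ge1$, are i.i.d.
- **A2.** The means $\bar c_s=E[c_1^s]$ and $\bar q_s=E[q_1^s]$ are finite and positive.
- **A3.** At the minimizer $\mathcal W^*$ of $E[l]$, the gradient $\nabla l(\mathcal W^*)$ has a finite covariance matrix.

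These spell out the hypotheses of [7]. A1 is their condition "$l_t=l$", read in the sense in which their proof uses it when it applies limit theorems to the average loss. Identical deterministic losses are a special case. A2 holds exactly when $E[l]$ is finite and has a unique minimizer on $(0,\infty)^S$. A3 is needed for their covariance formula to be defined. We do not need their additional assumption that the counts are constant.

**Table 1: Notations**

| Notation | Definition |
|---|---|
| $c_t^s,\ q_t^s$ | count and scaled squared error of source $s$ at time $t$ |
| $\bar c_s,\ \bar q_s$ | their means |
| $a_T^s,\ b_T^s$ | their totals up to time $T$, prior included |
| $H$ | the Hessian $\nabla^2E[l]$ at $\mathcal W^*$ |
| $V$ | the covariance matrix $\mathrm{Var}(\nabla l)$ at $\mathcal W^*$ |

### 3.2 Proposed Method

We write the scaled error as a product of two factors and take the limit of each. Three textbook facts suffice; see [9, Chapter 2].

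**Law of Large Numbers.** Averages of i.i.d. integrable random variables converge almost surely to their mean.

**Central Limit Theorem.** If $X_1,X_2,\dots$ are i.i.d. random vectors with mean zero and finite, possibly singular, covariance $V$, then $T^{-1/2}\sum_{t=1}^TX_t\xrightarrow{d}N(0,V)$.

**Slutsky's Lemma.** Suppose that $Z_T\xrightarrow{d}Z$. If random matrices $D_T$ tend in probability to a constant matrix $D$, and random vectors $r_T$ tend in probability to $0$, then $D_TZ_T+r_T\xrightarrow{d}DZ$.

## 4. THEORETICAL ANALYSIS

We first state the identity. It holds for every data sequence.

**LEMMA 4.1.** *For every $T\ge 1$ and every $\mathcal W\in(0,\infty)^S$,*

$$\hat{\mathcal W}_T-\mathcal W=-\operatorname{diag}\Bigl(\frac{w_s}{b_T^s}\Bigr)\sum_{t=0}^T\nabla l_t(\mathcal W).$$

**PROOF.** By Eq. (1), coordinate $s$ of the sum is $b_T^s-a_T^s/w_s$. Multiplying by $-w_s/b_T^s$ gives $a_T^s/b_T^s-w_s$. ∎

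**THEOREM 4.2** (Li et al. [7]). *Under A1–A3, the estimator $\hat{\mathcal W}_T$ converges almost surely to $\mathcal W^*=\arg\min E[l]$, and*

$$\sqrt T\,(\hat{\mathcal W}_T-\mathcal W^*)\xrightarrow{d}N(0,\Sigma),\qquad \Sigma=H^{-1}V(H^{-1})'. \tag{3}$$

**PROOF.** The expected loss is $\sum_s(\bar q_sw_s-\bar c_s\log w_s)$. The derivative $\bar q_s-\bar c_s/w_s$ of its $s$-th term is increasing and vanishes at $\bar c_s/\bar q_s$. Hence

$$w_s^*=\frac{\bar c_s}{\bar q_s},\qquad H=\operatorname{diag}\Bigl(\frac{\bar c_s}{(w_s^*)^2}\Bigr)=\operatorname{diag}\Bigl(\frac{\bar q_s}{w_s^*}\Bigr).$$

Lemma 4.1 at $\mathcal W^*$ gives

$$\sqrt T\,(\hat{\mathcal W}_T-\mathcal W^*)=-\underbrace{\operatorname{diag}\Bigl(\frac{w_s^*}{b_T^s/T}\Bigr)}_{D_T}\ \underbrace{\frac1{\sqrt T}\sum_{t=0}^T\nabla l_t(\mathcal W^*)}_{Z_T}. \tag{4}$$

By the law of large numbers, $a_T^s/T\to\bar c_s$ and $b_T^s/T\to\bar q_s$ almost surely. Therefore $\hat{\mathcal W}_T\to\mathcal W^*$ and $D_T\to H^{-1}$ almost surely.

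In $Z_T$, the term $t=0$ is a constant divided by $\sqrt T$. The other gradients are i.i.d. with covariance $V$ and coordinate means $\bar q_s-\bar c_s/w_s^*=0$. So $Z_T\xrightarrow{d}N(0,V)$ by the central limit theorem. Slutsky's lemma applied to Eq. (4) gives Eq. (3). ∎

The proof is now complete. Two remarks show how little it uses.

**Fixed Counts.** With constant counts, as in [7], Eq. (3) needs no separate appeal to the law of large numbers. In that case $a_T^s/T\to\bar c_s$ deterministically, so

$$\frac{b_T^s}{T}=\frac{a_T^s}{Tw_s^*}+\frac{(Z_T)_s}{\sqrt T}\longrightarrow\bar q_s\quad\text{in probability.}$$

**Dependence over Time.** Replace A1 by the assumption that $b_T^s/T\to\bar q_s$ in probability for each $s$. Then $D_T\to H^{-1}$ and $D_T^{-1}\to H$ in probability. By Eq. (4) and Slutsky's lemma, Eq. (3) holds *if and only if* $Z_T\xrightarrow{d}N(0,V)$. Thus, for any such stream, a central limit theorem for the plain sum of gradients is both sufficient and necessary.

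## 5. EXAMPLES

**Gaussian Errors.** Suppose source $s$ makes a fixed number $c_s\ge1$ of claims per timestamp. Suppose the errors are independent with $e^s_{o,t}\sim N(0,1/(\theta w_s^\circ))$, as in the model of [7]. Then $w_s^\circ q_t^s$ is chi-squared with $c_s$ degrees of freedom, so

$$\bar q_s=\frac{c_s}{w_s^\circ},\qquad V=\operatorname{diag}\Bigl(\frac{2c_s}{(w_s^\circ)^2}\Bigr),\qquad H=\operatorname{diag}\Bigl(\frac{c_s}{(w_s^\circ)^2}\Bigr).$$

The limit $w_s^*$ is therefore the true weight $w_s^\circ$, and $\Sigma=\operatorname{diag}\bigl(2(w_s^\circ)^2/c_s\bigr)$.

**The Rate of Convergence.** The prose of [7] describes the rate as $o(1/\sqrt T)$. The formal statement there is Eq. (3), which gives $O_P(1/\sqrt T)$. This cannot be improved when $\Sigma_{ss}>0$, as in the Gaussian example, because $P(\sqrt T\,|\hat w_{s,T}-w_s^*|>1)$ then has a positive limit.

**Errors Measured against the Aggregate.** The analysis in [7] takes the truths as known. If errors are instead measured against the algorithm's own weighted average, A1 need not hold. Even when it holds, $\mathcal W^*$ may differ from the true weights.

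For instance, let two sources with equal positive initial weights report on one object, with independent centered Gaussian noise of variances $\sigma_1^2\ne\sigma_2^2$. The aggregate is the midpoint of their reports, so their squared errors agree. By induction their weights agree forever. Theorem 4.2 applies and gives the common limit $4/(\theta(\sigma_1^2+\sigma_2^2))$, whereas the true weights $1/(\theta\sigma_s^2)$ are distinct.

## 6. RELATED WORK

Truth discovery by weighted loss minimization is developed in [6], and a single-pass method for streams appears in [11]. Xiao et al. [10] give convergence guarantees for a different method, based on a Gaussian mixture model. The loss, the estimator and the limit theorem considered here are those of Li et al. [7].

The closest other work is that of Bai, Lam and Sclaroff [1] on online classifier ensembles. Their Theorems 1 and 2 combine Chen's theorem [2] with a limit theorem for sample average approximation from [8], much as the proof in [7] does. In the proof of their Theorem 4, they also treat the loss (1) with unit counts, and obtain the limit law of each coordinate of the posterior mean by the delta method. The idea that the closed form permits a direct argument is therefore already in their work.

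That argument can be extended to Eq. (3). One applies the central limit theorem to the $2S$ counts and errors, invokes the multivariate delta method for the ratio map, and checks that the resulting Jacobian product equals $H^{-1}V(H^{-1})'$. The delta method in turn rests on a first-order expansion, a bound on its remainder, and Slutsky's lemma. Eq. (4) removes the expansion, the remainder and the covariance check, since its two factors yield $H^{-1}$ and $V$ directly. The saving over this route is modest, while the saving over the proof in [7] is substantial.

Centering a ratio as $a/b-w=(a-wb)/b$ is classical in survey sampling [3] and in regenerative simulation [4]. Glynn and Iglehart [5] study the moment conditions needed in the latter setting. We claim no novelty for this device. Our contribution is to apply it to the theorem of [7] in the gradient form of Lemma 4.1.

## 7. CONCLUSIONS

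The error of the incremental source weights of [7] is exactly a rescaled sum of loss gradients. For i.i.d. losses with a well-defined minimizer and finite gradient covariance, the scaling matrix tends to the inverse Hessian and the normalized sum tends to a Gaussian. This proves the full convergence theorem without posterior asymptotics, limit theory for minimizers, or Taylor expansion.

## 8. REFERENCES

[1] Q. Bai, H. Lam, and S. Sclaroff. A Bayesian approach for online classifier ensemble. arXiv:1507.02011, 2015. An earlier version appeared in *Proc. of ICML*, 2014.

[2] C.-F. Chen. On asymptotic normality of limiting density functions with Bayesian implications. *Journal of the Royal Statistical Society, Series B*, 47(3):540–546, 1985.

[3] W. G. Cochran. *Sampling Techniques*. Wiley, third edition, 1977.

[4] M. A. Crane and D. L. Iglehart. Simulating stable stochastic systems: III. Regenerative processes and discrete-event simulations. *Operations Research*, 23(1):33–45, 1975.

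[5] P. W. Glynn and D. L. Iglehart. Conditions for the applicability of the regenerative method. *Management Science*, 39(9):1108–1111, 1993.

[6] Q. Li, Y. Li, J. Gao, B. Zhao, W. Fan, and J. Han. Resolving conflicts in heterogeneous data by truth discovery and source reliability estimation. In *Proc. of SIGMOD*, 2014.

[7] Y. Li, Q. Li, J. Gao, L. Su, B. Zhao, W. Fan, and J. Han. On the discovery of evolving truth. In *Proc. of KDD*, 2015.

[8] R. Pasupathy and S. Kim. The stochastic root-finding problem: Overview, solutions, and open questions. *ACM Transactions on Modeling and Computer Simulation*, 21(3), 2011.

[9] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[10] H. Xiao, J. Gao, Z. Wang, S. Wang, L. Su, and H. Liu. A truth discovery approach with theoretical guarantee. In *Proc. of KDD*, 2016.

[11] Z. Zhao, J. Cheng, and W. Ng. Truth discovery in data streams: A single-pass probabilistic approach. In *Proc. of CIKM*, 2014.
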